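# On the Secure Capacity Region for Index Coding with Symmetric Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider index coding with an eavesdropper that must learn nothing about any single message it does not already hold. Side information is *symmetric* if receiver $i$ knows message $j$ exactly when receiver $j$ knows message $i$. For every symmetric problem in which the eavesdropper has no side information, we prove that the secure capacity region is the ordinary capacity region cut by one inequality per receiver: its rate is at most the total rate of the messages it knows. Security thus costs no rate whenever it is possible. This holds for any number of messages and for nonlinear codes, with zero error and no secret key. For symmetric problems in which the eavesdropper has side information, we determine the feasible rate directions. We show that along them security at most doubles the broadcast length, that this factor is sharp, and we find the region for all forests. On bipartite graphs, the extra length can equal the broadcast rate of any index coding problem in which every receiver has side information. Finally, without assuming symmetry, we show that a key of vanishing rate is useless if the eavesdropper has no side information, or if each receiver of a protected message knows two messages that the eavesdropper lacks.

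## I. Introduction

In index coding [1]–[3], a server broadcasts to $n$ receivers, each of which wants one message and already holds some of the others. This side information shortens the broadcast. It can also hide the broadcast, since a message known to a receiver can encrypt the message it wants. We ask whether these two uses compete. The question is hard to approach through explicit bounds, because the ordinary capacity region is unknown. Even for symmetric side information, clique covers are not always optimal and Shannon-type inequalities do not always suffice [4].

The protection of individual messages was introduced for multicast network coding by Bhattad and Narayanan [5]. Dau, Skachek, and Chee [6] characterized the linear index codes that provide it, and Ong et al. [7] studied when secure codes exist. Liu, Vellambi, Kim, and Sadeghi [8] turned to the secure capacity region. They gave a polymatroidal outer bound and a composite coding inner bound, and found numerically that the two agree for $n\le 4$. In those cases their scheme needed a key of vanishing rate, unless each receiver of a protected message knew two messages unknown to the eavesdropper. Bounds for more general security patterns followed in [9], [10]. Related work treats the equivalence with secure network coding [11], joint secrecy with shared keys [12], and individual secrecy for two receivers over noisy channels [13].

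We compare the secure and ordinary regions directly, without computing either. Section II gives the model, and Section III restates both problems in terms of storage codes. Section IV contains the main result. For symmetric side information and an eavesdropper without side information, the two regions differ only by $n$ explicit inequalities. To our knowledge, no such identity was known. Section V treats symmetric problems with an informed eavesdropper. Section VI shows that the two-message condition observed in [8] makes a vanishing-rate key unnecessary for every $n$.

## II. System Model

Let $[n]=\{1,\dots,n\}$. For a vector $R$ and a set $S$, write $R(S)=\sum_{i\in S}R_i$. The all-ones vector is $\mathbf 1$, and $\log$ has base two.

The messages $X_i\in\{0,1\}^{t_i}$, $i\in[n]$, are independent and uniform. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. The problem is *symmetric* if $j\in A_i$ implies $i\in A_j$. We then identify it with the undirected graph $G$ whose neighborhoods are the sets $A_i$. The eavesdropper knows $X_E$, and the messages in $P=[n]\setminus E$ are *protected*. The eavesdropper is *uninformed* if $E=\emptyset$.

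A code consists of:

- a uniform $k$-bit key $K$, independent of the messages and known to the server and the receivers, where $k=0$ unless stated otherwise;
- a deterministic encoder $Y=\phi(X_{[n]},K)\in\{0,1\}^r$;
- decoders $\hat X_i=\psi_i(Y,K,X_{A_i})$, $i\in[n]$.

Its error probability and leakage are
$$\epsilon=\Pr\{\hat X_{[n]}\ne X_{[n]}\},\qquad \delta=\max_{p\in P}I(X_p;Y\mid X_E).$$

A pair $(R,b)$ is *achievable* if there is a sequence of codes, with scale factors $N\to\infty$, such that
$$t_i/N\to R_i\ \ (i\in[n]),\qquad \limsup r/N\le b,\qquad \epsilon\to0 .$$
It is *securely achievable* if also $\delta\to0$. By a diagonal argument, both sets of pairs are closed cones. Let $\beta(R)$ and $\beta^{\rm s}(R)$ be the least such $b$ in the two cases, with $\beta^{\rm s}(R)=\infty$ if there is none. The ordinary and secure capacity regions are
$$\mathcal C=\{R\ge 0:\beta(R)\le1\},\qquad \mathcal C^{\rm s}=\{R\ge0:\beta^{\rm s}(R)\le1\}.$$

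Allowing $k\le\zeta N$ defines the region $\mathcal C^{\rm s}(\zeta)$, so $\mathcal C^{\rm s}(0)=\mathcal C^{\rm s}$. Allowing $k=o(N)$ defines the length $\beta^{\rm s}_+(R)$. A subscript $S$, as in $\beta_S$, refers to the subproblem induced on $S$.

In [8] the rate constraint is written as $R_i\le t_i/r$, but the outer bound and the tables take $R_i$ to be the actual rate, as we do. The distinction matters because shortening one message can expose another. Read literally, the inequality gives the tuples dominated by a point of $\mathcal C^{\rm s}$.

## III. Storage Functions

A tuple $U=(U_1,\dots,U_n)$ of finite random variables is a *storage tuple* if each $U_i$ is a function of $U_{A_i}$. Let $\Gamma$ be the closed convex cone generated by the set functions $S\mapsto H(U_S)$ of storage tuples. We call its elements *storage functions*. Write $h(i)=h(\{i\})$ and $h(S\mid T)=h(S\cup T)-h(T)$. Every $h\in\Gamma$ is monotone and submodular, and satisfies $h(i\mid A_i)=0$. Define
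$$\begin{aligned}
\sigma(R)&=\max\{h([n]):h\in\Gamma,\ h(i)\le R_i\ \forall i\},\\
\sigma^{\rm s}(R)&=\max\{h([n]):h\in\Gamma,\ h(i)\le R_i\ \forall i,\ h(p\mid E)=R_p\ \forall p\in P\}.
\end{aligned}$$
Both maxima are over compact sets. If the second set is empty, put $\sigma^{\rm s}(R)=-\infty$.

**Proposition 1.** *For every index coding problem and every $R\ge0$:*

*(a) $\beta(R)=R([n])-\sigma(R)$;*

*(b) $\beta^{\rm s}(R)\ge\beta^{\rm s}_+(R)\ge R([n])-\sigma^{\rm s}(R)$;*

*(c) if $E=\emptyset$, both inequalities in (b) are equalities.*

*The finite lengths in (a) and (c) are achieved by zero-error codes.*

We prove this in Appendix A. Part (a) is the known duality between index coding and distributed storage [14]–[16]. The work lies in part (c), where equality of entropy rates must be turned into vanishing unnormalized leakage without a key.

## IV. Capacity Region for an Uninformed Eavesdropper

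**Theorem 1 (Symmetric Side Information).** *For every symmetric problem with $E=\emptyset$ and every key rate $\zeta\ge0$,*
$$\mathcal C^{\rm s}(\zeta)=\Big\{R\in\mathcal C:\ R_i\le\zeta+\sum_{j\in A_i}R_j,\ \ i\in[n]\Big\}.\tag{1}$$
*The region is achieved with zero error. For $\zeta=0$, no key is used.*

Appendix B contains the proof. For $\zeta=0$ it has two steps.

- Take an optimal storage function and freeze the contents of the neighbors of $i$. This loses $h(A_i)$, and it empties $i$ and all its neighbors. Fresh data shared along the edges at $i$ then gains $R_i$. Optimality therefore forces $h(A_i)\ge R_i$.
- Each node now sees enough entropy in its neighborhood to fill itself by copying. This leaves $h([n])$ unchanged, so Proposition 1 gives a secure code of optimal length.

The first step resembles the matching-based reductions used for the entropy of undirected graphs in [17].

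**Corollary 1.** *Consider a symmetric problem with $E=\emptyset$.*

*(a) If $G$ is perfect, then $\mathcal C^{\rm s}$ consists of all $R\ge0$ with $R(I)\le1$ for every independent set $I$ and $R_i\le R(A_i)$ for every $i$.*

*(b) If the polymatroidal outer bound of [8] is tight without its security constraint, then it is tight with it.*

**Example 1.** For the undirected five-cycle, the ordinary region is known [3]. With indices modulo five, Theorem 1 gives
$$R_i+R_{i+2}\le1,\qquad R_1+\dots+R_5\le2,\qquad R_i\le R_{i-1}+R_{i+1}.\qquad\blacksquare$$

For linear codes the same argument works at finite length and gives perfect secrecy, as shown in Appendix C.

**Proposition 2.** *Consider a symmetric problem with $E=\emptyset$ and messages in $\mathbb F^{t_i}$, where $\mathbb F$ is any finite field and $t_i\le t(A_i)$ for all $i$. Every zero-error linear index code can be converted, with polynomially many field operations, into one that has zero leakage and is no longer.*

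Several conclusions survive without symmetry. Let $M_i=\{j\in A_i:i\in A_j\}$ be the set of mutual neighbors of $i$.

**Theorem 2 (Arbitrary Side Information).** *For every problem with $E=\emptyset$:*

*(a) if $R_i\le R(M_i)$ for all $i$, then $\beta^{\rm s}(R)=\beta(R)$;*

*(b) if every $A_i$ is nonempty, then $\beta^{\rm s}(\mathbf 1)=\beta(\mathbf 1)$;*

*(c) $\mathcal C$ is the convex hull of $\mathcal C^{\rm s}$ and the $n$ unit vectors.*

This is also proved in Appendix B. The next example shows that two one-way links can make security feasible but costly.

**Example 2.** Take the undirected path $1,2,\dots,6$. Add a receiver $7$ with $A_7=\{3,4\}$, whose message no one knows, and let $R=(1,1,1,1,1,1,2)$. A perfect matching of the path and the vertex cover $\{2,4,5\}$ give $\sigma(R)=3$, so $\beta(R)=5$.

Security requires $h(\{3,4\})\ge h(7)=2$. The decoding conditions at $3$ and $4$ give $h(\{2,3,4\})\le2$ and $h(\{3,4,5\})\le2$. By submodularity, $h([7])=h(\{2,3,4,5\})\le2$. The storage tuple with $U_1=U_2=U_3$, $U_4=U_5=U_6$, and $U_7=(U_3,U_4)$, built from two independent bits, attains this bound. Hence $\beta^{\rm s}(R)=6$. $\blacksquare$

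These results have three further consequences for an uninformed eavesdropper.

1. In a symmetric problem, the least key rate that secures a point $R\in\mathcal C$ is $\max_i\,(R_i-R(A_i))^+$.
2. In any problem, every extreme point of $\mathcal C$ other than a unit vector is securely achievable.
3. The secure region determines the ordinary one. An explicit form of (1) for all graphs would therefore solve ordinary index coding on all graphs.

## V. Symmetric Problems with an Informed Eavesdropper

When $E\neq\emptyset$, the server can encode the messages in $P$ and in $E$ separately. Theorem 1 makes this scheme nearly optimal.

**Theorem 3 (Informed Eavesdropper).** *Consider a symmetric problem with any $E$. Then $\beta^{\rm s}(R)$ is finite if and only if*
$$R_p\le R(A_p\cap P),\qquad p\in P.\tag{2}$$
*If (2) holds, then*
$$\beta(R)\le\beta^{\rm s}(R)\le\beta_P(R)+\beta_E(R)\le2\beta(R).\tag{3}$$
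*Suppose also that, once the edges inside $E$ are deleted, no cycle passes through a vertex of $E$. Then*
$$\beta^{\rm s}_+(R)=\beta^{\rm s}(R)=\beta_P(R)+\beta_E(R).\tag{4}$$

The proof is in Appendix D. In particular, for a forest with any eavesdropper, $\mathcal C^{\rm s}$ is described by (2) and the inequalities $R(I)+R(I')\le1$ for all independent sets $I\subseteq P$ and $I'\subseteq E$.

**Example 3.** Let $P$ induce a star with $m$ leaves, and attach one vertex of $E$ to each leaf. Then $\beta(\mathbf 1)=m+1$, while (4) gives $\beta^{\rm s}(\mathbf 1)=2m$. The factor two in (3) is thus sharp even for trees. $\blacksquare$

Bipartite graphs are perfect, so Corollary 1 settles them for an uninformed eavesdropper. With an informed eavesdropper they contain all of index coding.

**Theorem 4 (Bipartite Graphs).** *Let $D$ be any index coding problem with $m$ messages in which every receiver has some side information. There are an explicit bipartite graph on $4m$ vertices and a set $E$ for which*
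$$\beta(\mathbf 1)=2m,\qquad \beta^{\rm s}_+(\mathbf 1)=\beta^{\rm s}(\mathbf 1)=2m+\beta_D(\mathbf 1).$$

Appendix E gives the construction. The assumption on $D$ is harmless: by Proposition 1(a), deleting a receiver without side information, together with its message, lowers $\beta_D(\mathbf 1)$ by exactly one.

A recent preprint [18, Theorem 9] shows that no algorithm decides, given $D$ and an integer $L$, whether $\beta_D(\mathbf 1)<L$. Combined with that result, Theorem 4 shows that the condition $\beta^{\rm s}(\mathbf 1)<L$ is undecidable for bipartite graphs with an informed eavesdropper.

## VI. Secret Keys of Vanishing Rate

The last result does not assume symmetry.

**Theorem 5 (Key Removal).** *Suppose that $E=\emptyset$, or that $|A_p\cap P|\ge2$ for every $p\in P$. Then $\beta^{\rm s}_+(R)=\beta^{\rm s}(R)$ for every $R$.*

The second condition is the one observed in [8] for $n\le4$. Appendix F shows that under it the receivers can extract a key from the messages themselves, in such a way that no single message reveals anything about that key.

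We do not settle whether a vanishing-rate key can ever help. By Theorem 5, any example must have an informed eavesdropper and some $p\in P$ with $|A_p\cap P|\le1$.

## Appendix A: Proof of Proposition 1

**Lemma 1.** *Let $W=(W_1,\dots,W_n)$ take at most $2^L$ values, and let $Z$ be a finite random variable. Suppose there are functions $\psi_i$ such that, with probability at least $1-\epsilon$, $W_i=\psi_i(Z,W_{A_i})$ for all $i$. Then some $h\in\Gamma$ satisfies*
$$0\le H(W_S\mid Z)-h(S)\le1+\epsilon L,\qquad S\subseteq[n].$$

*Proof.* Let $F$ indicate that all $n$ equalities hold. Given $Z=z$ and $F=1$, the tuple $W$ is a storage tuple. Hence $h(S)=\Pr\{F=1\}\,H(W_S\mid Z,F=1)$ lies in $\Gamma$. The claim follows from $h(S)\le H(W_S\mid Z,F)\le h(S)+\epsilon L$ and $H(F)\le1$. $\blacksquare$

**Lemma 2.** *Let $E=\emptyset$ and $h\in\Gamma$. Put $R_i=h(i)$ and $b=R([n])-h([n])$. Then $(R,b)$ is securely achievable by keyless zero-error codes.*

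*Proof.* We use type classes as in [19] and covering by random translates as in [20]. To obtain secrecy, we thin the translates.

*Step 1: Uniform marginals.* Call a nonempty set $C\subseteq\prod_i\Omega_i$ a *storage code* if a uniform element of it is a storage tuple. Call it *regular* if each coordinate of that element is uniform on $\Omega_i$.

Entropy functions add under independent products. Thus $h$ is a limit of positive multiples of entropy functions of storage tuples, which we may take to have rational probabilities. For such a tuple $U$, consider the sequences of length $\ell$ whose joint type is exactly the law of $U$. They form a storage code. It is regular, with the marginal type classes as alphabets, because permuting the $\ell$ positions acts transitively on it. Its entropy function, divided by $\ell$, tends to that of $U$.

The pairs that are securely achievable with zero error form a closed cone. It therefore suffices to treat a regular storage code $C_0\subseteq\prod_i\Omega_i$, with
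$$R_i=\log|\Omega_i|,\qquad b=R([n])-\log|C_0| .$$

*Step 2: Binary messages.* By Dirichlet's simultaneous approximation theorem, there is a sequence of integers $N\to\infty$, with integers $t_i$, such that $NR_i-t_i\to0$ for all $i$. Keep $\min\{|\Omega_i|^N,2^{t_i}\}$ symbols of $\Omega_i^N$, and identify them with distinct elements of $\mathbb F_2^{t_i}$. Delete from $C_0^N$ every word that uses a discarded symbol. By regularity, this removes an $o(1)$ fraction of the words.

We obtain a storage code $C\subseteq\Omega=\prod_i\mathbb F_2^{t_i}$ with $\log(|\Omega|/|C|)=Nb+o(1)$ and
$$|\{c\in C:c_i=a\}|\le(1+\eta)\,|C|\,2^{-t_i}\quad\text{for all } i,a,\tag{5}$$
where $0\le\eta\to0$. Each translate of $C$ is a storage code. So all receivers decode without error once they are told a translate containing the message tuple.

*Step 3: The case $|C_0|>|\Omega_i|$ for all $i$.* Put $\rho=1/N$ and $q=\rho|C|/|\Omega|$. Independently for $j=1,2,\dots$, choose $z_j\in\Omega$ uniformly, and form $B_j$ by keeping each point of $z_j+C$ independently with probability $\rho$. On input $x$, the encoder sends
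$$J(x)=\min\{j:x\in B_j\}.$$
Each $x$ lies in $B_j$ with probability $q$, so $J(x)$ has the law $\pi_j=q(1-q)^{j-1}$. Two distinct points both lie in $B_j$ with probability at most $\rho q$. Hence
$$\Pr\{x'\notin B_j\mid x\notin B_j\}\le1-q+\rho q,\qquad x'\ne x.\tag{6}$$

Fix $i$. Let $\mu(x)$ count the points $x'$ with $x'_i=x_i$ and $J(x')=J(x)$. For any fixed choice of the sets $B_j$,
$$I(X_i;Y)\le\frac1{|\Omega|}\sum_{x\in\Omega}\log\frac{2^{t_i}\mu(x)}{|\Omega|\,\pi_{J(x)}},\tag{7}$$
because the right side exceeds the left by the divergence of the law of $Y$ from $\pi$.

Now fix $x$, and condition on $J(x)=j$ and on $z_j$. The rounds remain independent. Every other point of $z_j+C$ belongs to $B_j$ with probability $\rho$. By (5) and (6),
$$\mathbb E[\mu(x)\mid J(x)=j]\le1+(1+\eta)\,\rho|C|2^{-t_i}(1-q+\rho q)^{j-1}.$$
Let $\theta=2^{t_i}/(\rho|C|)$. Since $|\Omega|\pi_j=\rho|C|(1-q)^{j-1}$, the conditional mean of the fraction inside the logarithm in (7) is at most
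$$\theta(1-q)^{-(j-1)}+(1+\eta)\Big(1+\frac{\rho q}{1-q}\Big)^{j-1}.$$
For $u\ge0$ and $w\ge1$ we have $\ln(u+w)\le\ln(1+u)+\ln w\le\sqrt u+\ln w$. Jensen's inequality therefore gives
$$\begin{aligned}
(\ln2)\,\mathbb E\,I(X_i;Y)&\le\sqrt\theta\sum_{j\ge1}q(1-q)^{(j-1)/2}+\eta+\frac{\rho q}{1-q}\sum_{j\ge1}(j-1)\pi_j\\
&\le2\sqrt\theta+\eta+\rho .
\end{aligned}$$
This tends to zero, since $|C|2^{-t_i}$ grows exponentially in $N$.

By a union bound, with probability at least $3/4$ we have $J(x)\le\lceil q^{-1}\ln(4|\Omega|)\rceil$ for all $x$. By Markov's inequality, with probability at least $1/2$ the sum of the $n$ leakages is at most twice its mean. Fix a realization with both properties. The resulting deterministic code has zero error, length $Nb+O(\log N)$, and vanishing leakage.

*Step 4: The remaining case.* We may assume $|C_0|=|\Omega_1|$. A word of $C$ is then determined by its first coordinate. These coordinates form a set $T\subseteq\mathbb F_2^{t_1}$ of density $q\to1$.

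Choose independent uniform $z_1,z_2,\ldots\in\mathbb F_2^{t_1}$. Let $J(x)$ be the first $j$ with $x_1-z_j\in T$, and let $c(x)\in C$ be the word with that first coordinate. The encoder sends $J(x)$ and $(x_i-c_i(x))_{i\ne1}$, which identifies a translate of $C$ containing $x$.

Fix the $z_j$. The transmitted differences are independent of $X_1$. Thus, given $Y$ with $J=j$, the word $c(X)$ is uniform on a subset of $C$ of size $2^{t_1}\Pr\{J=j\}\ge|C|\Pr\{J=j\}$. By (5), every value of $X_i$ has conditional probability at most $(1+\eta)2^{-t_i}/\Pr\{J=j\}$. Hence
$$I(X_i;Y)\le\log(1+\eta)+H(J).$$
Averaged over the $z_j$, the law of $J$ is geometric with parameter $q\to1$. By concavity of entropy, $\mathbb E\,H(J)\to0$. As in Step 3, some realization has both $H(J)\to0$ and $\max_xJ(x)=O(N)$. Its length is $\sum_{i\ne1}t_i+O(\log N)=Nb+O(\log N)$. $\blacksquare$

*Proof of Proposition 1.* Take a sequence of codes achieving $(R,b)$ with $k=o(N)$. Apply Lemma 1 with $W=X_{[n]}$ and $Z=(Y,K)$. Along a subsequence, the functions $S\mapsto H(X_S\mid Y,K)/N$ converge to some $h\in\Gamma$. Clearly $h(i)\le R_i$. Since $I(X_{[n]};Y,K)\le r$, we have $h([n])\ge R([n])-b$. If the codes are secure, then $H(X_p\mid Y,K,X_E)\ge t_p-\delta-k$ gives $h(p\mid E)=R_p$. This proves (b) and the lower bound in (a).

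For (c), apply Lemma 2 to a maximizer for $\sigma^{\rm s}(R)$. For the upper bound in (a), apply it to a maximizer $h$ for $\sigma(R)$, and send the remaining rate $R_i-h(i)$ of each message uncoded. $\blacksquare$

The next lemma is used in Appendices D and E. A set function is *almost entropic* if it lies in the closed convex cone generated by the entropy functions of all finite tuples. This property is preserved by restriction and by conditioning.

**Lemma 3.** *If $f$ is almost entropic on $[n]$ and $f(i)\le R_i$ for all $i$, then*
$$f([n])-\sum_i f(i\mid A_i)\le\sigma(R).$$

*Proof.* We find $h\in\Gamma$ with $h(i)\le f(i)$ for all $i$ and $h([n])\ge f([n])-\sum_if(i\mid A_i)$. The functions $f$ admitting such an $h$ form a closed convex cone. So we may assume that $f$ is the entropy function of a tuple $W$.

Take $\ell$ independent copies of $W$. By the Slepian–Wolf theorem [21], there is a function $Z_i$ of $W_i^\ell$, of length $\ell f(i\mid A_i)+o(\ell)$ bits, that together with $W^\ell_{A_i}$ determines $W_i^\ell$ with probability tending to one. Apply Lemma 1 to $W^\ell$ and $Z=(Z_1,\dots,Z_n)$. Dividing by $\ell$ and passing to a limit point gives $h$. $\blacksquare$

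## Appendix B: Proofs of Theorems 1 and 2

We use three ways of producing storage functions.

- *Conditioning.* If $h\in\Gamma$ and $T\subseteq[n]$, then $h(\cdot\mid T)\in\Gamma$. Indeed, a storage tuple remains one after conditioning on any value of $U_T$.
- *Copying.* Define $h^{(i)}(S)=h(S\cup A_i)$ if $i\in S$, and $h^{(i)}(S)=h(S)$ otherwise. If $h\in\Gamma$, then $h^{(i)}\in\Gamma$. Indeed, replacing $U_i$ by $U_{A_i}$ preserves the storage property, since $U_{A_i}$ determines $U_i$.
- *Repetition.* Suppose $A_i\cap Q\ne\emptyset$ for every $i\in Q$. Storing one common bit at the nodes of $Q$ shows that $\chi_Q(S)=\min\{1,|S\cap Q|\}$ lies in $\Gamma$.

The first two maps are linear, so checking them on storage tuples suffices. Call $h$ *optimal* if it attains the maximum defining $\sigma(R)$.

**Lemma 4.** *If $R_i\le R(M_i)$, then every optimal $h$ satisfies $h(A_i)\ge R_i$.*

*Proof.* Choose $\lambda_j\in[0,R_j]$, $j\in M_i$, with sum $R_i$, and set
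$$h'=h(\cdot\mid A_i)+\sum_{j\in M_i}\lambda_j\chi_{\{i,j\}}\in\Gamma .$$
The first term vanishes at $i$ and at each $j\in A_i$. Thus $h'(i)=R_i$ and $h'(j)=\lambda_j\le R_j$ for $j\in M_i$. At every other vertex $l$, $h'(l)\le h(l)\le R_l$. By optimality,
$$h([n])\ge h'([n])=h([n])-h(A_i)+R_i.\qquad\blacksquare$$

**Lemma 5.** *Some optimal $h$ satisfies $h(i)=\min\{R_i,h(A_i)\}$ for all $i$.*

*Proof.* Among the optimal functions, choose one that maximizes $\sum_ih(i)$. We always have $h(i)\le\min\{R_i,h(A_i)\}$. Suppose the inequality is strict for some $i$. The function $h^{(i)}$ agrees with $h$ at $[n]$ and at all singletons other than $i$, and $h^{(i)}(i)=h(A_i)$. For small $\lambda>0$, the function $(1-\lambda)h+\lambda h^{(i)}$ is then optimal and has a larger sum, a contradiction. $\blacksquare$

*Proof of Theorem 2.* Let $h$ be given by Lemma 5.

(a) By Lemma 4, $h(i)=R_i$ for all $i$. Thus $\sigma^{\rm s}(R)=\sigma(R)$, and Proposition 1 applies.

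(b) Let $R=\mathbf 1$ and $Q=\{i:h(i)<1\}$. If $i\in Q$ and $j\in A_i$, then $h(j)\le h(A_i)=h(i)<1$. So $A_i\subseteq Q$ for all $i\in Q$, and $\chi_Q\in\Gamma$. If $Q$ were nonempty, adding a small multiple of $\chi_Q$ would contradict optimality. Hence $\sigma^{\rm s}(\mathbf 1)=\sigma(\mathbf 1)$.

(c) Since $\sigma$ is concave, $\mathcal C$ is convex. It contains $\mathcal C^{\rm s}$ and the unit vectors. Conversely, let $R\in\mathcal C$. Put $R_i'=h(i)$ and $\lambda=1-\sum_i(R_i-R_i')$. By Lemma 2,
$$0\le\beta^{\rm s}(R')\le R'([n])-h([n])=\beta(R)-\sum_i(R_i-R'_i)\le\lambda .$$
If $\lambda>0$, then $R$ is a convex combination of $R'/\lambda\in\mathcal C^{\rm s}$ and the unit vectors. If $\lambda=0$, then $R'=0$, because $\beta^{\rm s}(R')\ge\max_iR'_i$ by Fano's inequality. In that case the unit vectors suffice. $\blacksquare$

*Proof of Theorem 1.* For any $E$ and any $p\in P$, Fano's inequality gives
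$$t_p-\delta\le H(X_p\mid Y,X_E)\le t(A_p\cap P)+k+1+\epsilon t_p.\tag{8}$$
This yields the inequalities in (1). Fixing the key value with the least error probability shows that $\mathcal C^{\rm s}(\zeta)\subseteq\mathcal C$.

For achievability, let $R$ lie in the right side of (1), and put $R'_i=\min\{R_i,R(A_i)\}$. The set $I=\{i:R_i>R(A_i)\}$ is independent, since two adjacent members would each have a larger rate than the other.

We claim that $R'_j\le R'(A_j)$ for all $j$. If $j$ has no neighbor in $I$, then $R'(A_j)=R(A_j)\ge R'_j$. If $j$ has a neighbor $i\in I$, then $R'(A_j)\ge R'_i=R(A_i)\ge R_j$. This proves the claim, so Theorem 2(a) gives $\beta^{\rm s}(R')=\beta(R')$.

Any storage function with $h(j)\le R_j$ for all $j$ also has $h(i)\le h(A_i)\le R(A_i)$. Hence $\sigma(R)=\sigma(R')$, and
$$\beta^{\rm s}(R')+\sum_i(R_i-R'_i)=\beta(R)\le1 .$$

Take keyless zero-error secure codes for $R'$. Append to message $i$ a block $X''_i$ of $\lfloor N(R_i-R'_i)\rfloor\le\zeta N$ bits, and broadcast its sum with the key prefix of the same length. Given any one block $X_i''$, these sums are jointly uniform: the $i$th is masked by the key, and each of the others by its own block. The leakage is therefore unchanged. $\blacksquare$

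*Proof of Corollary 1.* For a perfect graph, the weighted fractional clique cover number equals the largest weight of an independent set [22]. These are upper and lower bounds on $\beta(R)$, respectively [3]. This proves (a).

For (b), let $R$ lie in the secure outer bound of [8, Theorem 1], and put $\bar A_i=[n]\setminus(A_i\cup\{i\})$. That bound provides a polymatroid $g$ with
$$R_i=g(i)=g(\bar A_i\cup\{i\})-g(\bar A_i),\qquad g([n])\le g([n]\setminus\{i\}).$$
It follows that
$$g(\bar A_i)+R_i\le g([n])\le g([n]\setminus\{i\})\le g(\bar A_i)+R(A_i).$$
By hypothesis $R\in\mathcal C$, so $R\in\mathcal C^{\rm s}$ by Theorem 1. $\blacksquare$

## Appendix C: Proof of Proposition 2

Let $C\subseteq\prod_i\mathbb F^{t_i}$ be the kernel of the encoder. The code is decodable exactly when, for all $c\in C$ and all $i$, $c_{A_i}=0$ implies $c_i=0$. Any such subspace defines a code of length $t([n])-\dim C$. Let $d_S$ be the dimension of the projection of $C$ onto $S$. Message $i$ has zero leakage exactly when $d_i=t_i$. We apply the following two moves for as long as possible.

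- Suppose $d_{A_i}<t_i$. Pair the $t_i$ coordinates of message $i$ with distinct coordinates of its neighbors. Let $C^*$ consist of the vectors that are constant on each pair and zero elsewhere. Replace $C$ by $\{c\in C:c_{A_i}=0\}\oplus C^*$. Both summands are decodable, the second by symmetry. They are supported on disjoint sets of messages, so their sum is decodable. The dimension grows by $t_i-d_{A_i}$.
- Suppose $d_i<t_i\le d_{A_i}$. Choose a linear functional $f$ of $c_{A_i}$ that is not determined by $c_i$ on $C$. Choose $w\in\mathbb F^{t_i}$ outside the $i$th projection of $C$. Replace $c_i$ by $c_i+f(c)w$ in every word. The new entry is determined by $c_{A_i}$, and it determines both $c_i$ and $f(c)$. So decodability and $\dim C$ are preserved, $d_i$ grows by one, and the other $d_j$ are unchanged.

Each move increases $(\dim C,\sum_id_i)$ lexicographically, so there are at most $(t([n])+1)^2$ moves. Each is carried out by Gaussian elimination. When no move applies, $d_i=t_i$ for all $i$. $\blacksquare$

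## Appendix D: Proof of Theorem 3

The necessity of (2) follows from (8). Suppose that (2) holds. By Theorem 2(a), the subproblem on $P$ has secure codes of normalized length $\beta_P(R)$ against an uninformed eavesdropper. Append an optimal ordinary code for the subproblem on $E$. Such codes exist at every large scale $N$, because the zero-error codes of Proposition 1(a) can be repeated.

The appended part is a function of $X_E$, which is independent of $X_P$, so the leakage is unchanged. This gives the middle inequality in (3). The first is immediate. For the last, fixing the messages outside a set $S$ to their best values shows that $\beta_S(R)\le\beta(R)$.

To prove (4), it suffices by Proposition 1 to show that $\sigma^{\rm s}(R)\le\sigma_P(R)+\sigma_E(R)$. Let $h$ attain $\sigma^{\rm s}(R)$, and write $I_h$ for mutual information computed from $h$. For $e\in E$, put $S_e=A_e\cap P$ and $\Delta_e=h(e\mid A_e\cap E)$. Since $h(e\mid A_e)=0$ and $h(p)=h(p\mid E)$ for $p\in P$,
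$$\Delta_e=I_h(e;S_e\mid A_e\cap E)\le I_h(E;S_e)\le\sum_{p\in S_e}h(p\mid E)-h(S_e\mid E).\tag{9}$$

For a family $\mathcal F$ of disjoint subsets of $P$, define
$$\tau(\mathcal F)=\sum_{F\in\mathcal F}h(F\mid E)-h\Big(\bigcup\mathcal F\Bigm|E\Big).$$
By submodularity, $\tau$ does not decrease when a member of $\mathcal F$ is enlarged. The right side of (9) is $\tau$ of the singletons of $S_e$.

Partition $P$ into the connected components of $G[P]$, and let $\Phi$ be the sum of $h(Q\mid E)$ over the blocks $Q$. The function $S\mapsto\sum_Qh(S\cap Q\mid E)$ is a storage function for $G[P]$: condition on the contents of $E$, and then sample the components independently. Thus initially $\Phi\le\sigma_P(R)$.

Process the vertices $e\in E$ one at a time, each time merging the blocks that meet $S_e$. By the assumption on cycles, the elements of $S_e$ lie in distinct blocks when $e$ is processed. The merge lowers $\Phi$ by $\tau$ of these blocks, which is at least $\Delta_e$ by (9). At the end, $\Phi\ge h(P\mid E)$. Therefore
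$$h(P\mid E)+\sum_{e\in E}\Delta_e\le\sigma_P(R).$$
Lemma 3, applied to the restriction of $h$ to $E$, gives
$$h(E)-\sum_{e\in E}\Delta_e\le\sigma_E(R).$$
Adding these two inequalities completes the proof. $\blacksquare$

## Appendix E: Proof of Theorem 4

Let $A_1,\dots,A_m$ be the side information sets of $D$. The graph has vertices $u_i,v_i,w_i,e_i$ for $i\in[m]$, and edges
$$u_iv_i,\qquad v_ie_i,\qquad e_iw_i,\qquad w_iu_j\quad(j\in A_i).$$
Let $E=\{e_1,\dots,e_m\}$. The graph is bipartite, with the vertices $u_i,e_i$ on one side. The edges $u_iv_i$ and $e_iw_i$ form a perfect matching, so $\beta(\mathbf 1)=2m$.

*Achievability.* By Theorem 2(b), $D$ has secure codes of normalized length $\beta_D(\mathbf 1)$ against an uninformed eavesdropper. Encode the messages $X_{u_i}$ with such a code into $Y_0$. Give $X_{v_i},X_{w_i},X_{e_i}$ the same length as $X_{u_i}$, and broadcast
$$Y_0,\qquad X_{v_i}\oplus X_{u_i},\qquad X_{w_i}\oplus X_{u_i}\oplus X_{e_i}\qquad(i\in[m]).$$
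Receivers $u_i$, $v_i$, and $e_i$ decode from the sums. Receiver $w_i$ first recovers $X_{u_i}$ from $Y_0$ and its side information, and then decodes from the last sum.

The sums and $X_E$ are jointly independent of $(X_{u_1},\dots,X_{u_m})$. Given them, $X_{v_i}$ and $X_{w_i}$ are known translates of $X_{u_i}$. So each of these three messages has leakage $I(X_{u_i};Y_0)\to0$.

*Converse.* Let $h$ attain $\sigma^{\rm s}(\mathbf 1)$, and define the almost entropic function $f(S)=h(\{u_j:j\in S\}\mid E)$ on $[m]$. As in (9),
$$h(e_i)\le I_h(v_i;w_i\mid E).$$
Given $E$, the vertex $v_i$ is determined by $u_i$, and $w_i$ is determined by $\{u_j:j\in A_i\}$. Hence
$$h(e_i)\le f(i)-f(i\mid A_i)=1-f(i\mid A_i).$$
The vertices $u_i,e_i$ together determine all the others. By Lemma 3 applied to $D$,
$$\sigma^{\rm s}(\mathbf 1)=h(E)+f([m])\le m+f([m])-\sum_if(i\mid A_i)\le m+\sigma_D(\mathbf 1)=2m-\beta_D(\mathbf 1).$$
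Proposition 1(b) now gives $\beta^{\rm s}_+(\mathbf 1)\ge2m+\beta_D(\mathbf 1)$. $\blacksquare$

## Appendix F: Proof of Theorem 5

The case $E=\emptyset$ is Proposition 1(c), and the case $P=\emptyset$ follows from parts (a) and (b). Otherwise, take secure codes with a key of $k=o(N)$ bits. We may assume $2^k>n$. Let $\mathbb F=\mathbb F_{2^k}$, and choose distinct nonzero elements $\alpha_p\in\mathbb F$, $p\in P$.

Append a uniform symbol $S_p\in\mathbb F$ to each protected message. Fix a complement $V$ of the span of $\mathbf 1$ and $\alpha=(\alpha_p)_{p\in P}$ in $\mathbb F^P$, and write
$$(S_p)_{p\in P}=K\mathbf 1+K'\alpha+W,\qquad W\in V.$$
Then $K,K',W$ are independent and uniform. Once $W$ is public, the symbols $S_p-W_p$ are shares of $K$ in Shamir's scheme with threshold two [23].

The server broadcasts $W$ and the original codeword $Y=\phi(X_{[n]},K)$. For each $e\in E$, it also broadcasts a hash of $X_e$ of length $k+\lceil\sqrt N\rceil$. All message and codeword lengths change by $o(N)$.

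Each receiver $p\in P$ knows two shares, so it recovers $K$ and $K'$. It then obtains both $S_p$ and $X_p$. Each receiver $e\in E$ runs its original decoder with all $2^k$ keys and selects a candidate that matches the hash. For a uniformly random hash function, some wrong candidate matches with probability at most $2^{-\sqrt N}$. We can therefore fix hash functions for which the total error probability tends to zero.

It remains to check secrecy. The hashes are functions of $X_E$, so they add no leakage. Since $\alpha_p\ne0$, the variables $S_p$, $W$, $K$, and $X_{[n]}$ are mutually independent for each $p\in P$. Consequently,
$$I(X_p,S_p;Y,W\mid X_E)=I(X_p;Y\mid X_E)\to0.\qquad\blacksquare$$
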